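# A Short Proof of a Corrected Perturbation Theorem for Quadratic Minimization over a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the hard case of the trust region subproblem. Chen and Gao remove this case by perturbing the linear term, and their main theorem prescribes a perturbation size meant to move the solution by at most $\varepsilon$. We show that the theorem is false as stated, already in two variables. A proof consisting of three elementary estimates gives the conclusion with $\varepsilon$ multiplied by an explicit factor, which is best possible. The original conclusion follows whenever this factor is at most one. A second short argument determines the largest perturbation that guarantees a given accuracy.

**Keywords:** global optimization; trust region subproblem; hard case; perturbation bounds

**AMS Subject Classification:** 90C20; 90C26; 90C31

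## 1. Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric, $f\in\mathbb R^n$ and $r>0$. The problem studied here is

$$
(\mathcal P)\qquad \min\ P(x)=x^TQx-2f^Tx\quad\text{s.t.}\quad \|x\|\le r .
$$

This is the subproblem solved at each step of a trust region method. Its global solutions were characterized by Gay [3] and Sorensen [6] through a multiplier $\sigma\ge0$ with $(Q+\sigma I)x=f$ and $Q+\sigma I\succeq0$. The *hard case*, treated by Moré and Sorensen [5], occurs when this matrix is singular.

One way to avoid the singularity is to perturb $f$. Chen and Gao [2] add an eigenvector for the smallest eigenvalue of $Q$, and their main theorem [2, Theorem 4.1] estimates the resulting change in the solution. Carmon and Duchi [1] use a random perturbation and control the objective value. Jiang and Li [4] prove Hölderian error bounds for $(\mathcal P)$, using the theory of convex quadratic inequality systems. Wang and Hu [8] obtain local stability with the tight exponent $1/3$ for ball constrained least squares. Counterexamples to other statements of canonical duality theory appear in [7]. We know of no earlier correction or second proof of the theorem of Chen and Gao. Throughout, [2] means the arXiv version of August 2013.

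Our goal is a simple proof of that theorem, as far as it is true. **The printed statement is false, so it cannot be proved in full.** Under the same hypotheses we prove the bound $(\rho/s)\varepsilon$ in place of $\varepsilon$. Here $s$ and $\rho$ are the lengths of the components of a boundary solution in the lowest eigenspace of $Q$ and orthogonal to it. This gives the original bound when $\rho\le s$, and there are counterexamples for every $\rho>s>0$.

The argument in [2] eliminates variables, studies two auxiliary convex programs, and converts the result into an estimate of angles. We compare the two solutions directly, coordinate by coordinate. Sections 2 and 3 prove the classical facts required, so that no outside result is used. Section 4 contains the corrected theorem and its proof. Section 5, which that proof does not need, finds the optimal perturbation size. Explicit counterexamples are given in Section 6.

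## 2. Canonical dual problem

Put $G(\sigma)=Q+\sigma I$. Where $G(\sigma)$ is invertible, the dual function and its derivative are

$$
P^d(\sigma)=-f^TG(\sigma)^{-1}f-r^2\sigma,\qquad (P^d)'(\sigma)=\|G(\sigma)^{-1}f\|^2-r^2 .
$$

Thus $\sigma$ is a critical point exactly when $z=G(\sigma)^{-1}f$ has norm $r$, and then $P(z)=P^d(\sigma)$. The next statement and its proof are classical [5, 6].

**Theorem 2.1 (Global Optimality Condition).** *Let $\sigma\ge0$, $G(\sigma)\succeq0$, $G(\sigma)z=f$ and $\|z\|=r$. Then $z$ solves $(\mathcal P)$, and every solution $x$ satisfies $G(\sigma)x=f$.*

*Proof.* Substituting $f=G(\sigma)z$ and expanding gives

$$
P(x)-P(z)=(x-z)^TG(\sigma)(x-z)+\sigma\,(r^2-\|x\|^2).
$$

For feasible $x$ both terms are nonnegative. The first vanishes only if $G(\sigma)(x-z)=0$. $\square$

## 3. Existence condition

Let $U_1,\dots,U_n$ be orthonormal eigenvectors of $Q$, with eigenvalues

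$$
\lambda_1=\dots=\lambda_k<\lambda_{k+1}\le\dots\le\lambda_n .
$$

Write $\hat f_i=U_i^Tf$ and $d_i=\lambda_i-\lambda_1$. The following standard fact corresponds to [2, Proposition 3.1].

**Proposition 3.1 (Existence Condition).** *The function $P^d$ has a critical point $\bar\sigma>-\lambda_1$ if and only if $\hat f_i\ne0$ for some $i\le k$, or $\sum_{i>k}\hat f_i^2/d_i^2>r^2$. There is at most one such point. If it exists, and if $\lambda_1\le0$ or $(\mathcal P)$ has a boundary solution, then $G(\bar\sigma)^{-1}f$ is the unique solution of $(\mathcal P)$.*

*Proof.* For $t>0$,

$$
(P^d)'(t-\lambda_1)=\sum_{i=1}^n\frac{\hat f_i^2}{(d_i+t)^2}-r^2 .
$$

This function decreases to $-r^2$, strictly unless $f=0$. It therefore has a zero, necessarily unique, exactly when its limit as $t\downarrow0$ lies in $(0,+\infty]$. That is the stated condition.

If $\lambda_1\le0$, then $\bar\sigma>0$. If $\lambda_1>0$ and there is a boundary solution, then the unique unconstrained minimizer $Q^{-1}f$ has norm at least $r$. Hence $(P^d)'(0)\ge0$ and $\bar\sigma\ge0$. Theorem 2.1 applies in both cases. $\square$

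## 4. Perturbation method

From now on we work in the hard case, as in [2, Section 4]: $\lambda_1\le0$ and the existence condition fails. We assume $k<n$, since otherwise $f=0$ and the perturbed solution below solves $(\mathcal P)$ exactly. Set

$$
u=\sum_{i>k}u_iU_i,\qquad u_i=\frac{\hat f_i}{d_i},\qquad \rho=\|u\|\le r,\qquad s=\sqrt{r^2-\rho^2},\qquad g=\lambda_{k+1}-\lambda_1 .
$$

Given $\alpha_1,\dots,\alpha_k$, not all zero, write $\sum_{i\le k}\alpha_iU_i=ae$ with $a>0$ and $\|e\|=1$. Let $(\mathcal P_\alpha)$ be the problem $(\mathcal P)$ with $f$ replaced by $f+ae$.

By Proposition 3.1, the unique solution of $(\mathcal P_\alpha)$ is $\bar x^*=G(t-\lambda_1)^{-1}(f+ae)$ for some $t>0$, and it has norm $r$. In coordinates,

$$
\bar x^*=ce+v,\qquad c=\frac at,\qquad v=\sum_{i>k}v_iU_i,\qquad v_i=\frac{d_i}{d_i+t}\,u_i, \tag{1}
$$

and

$$
c^2+\|v\|^2=r^2=s^2+\rho^2. \tag{2}
$$

By Theorem 2.1 with $\sigma=-\lambda_1$, the boundary solutions of $(\mathcal P)$ are the points $se'+u$, where $e'$ is a unit vector in the span of $U_1,\dots,U_k$. Since $c>0$, the one nearest to $\bar x^*$ is

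$$
\bar x=se+u,\qquad\text{with}\qquad \|\bar x^*-\bar x\|^2=(c-s)^2+\|u-v\|^2. \tag{3}
$$

Theorem 4.1 of [2] asserts that, for $\varepsilon>0$, one has $\|\bar x^*-\bar x\|\le\varepsilon$ whenever

$$
a^2\le g^2s^2\,(1/\delta-1)^{-2},\qquad\text{where }\ \delta=\sqrt{2(1-\cos(\varepsilon/r))}. \tag{4}
$$

Two points of reading should be noted. First, [2] does not specify the boundary solution $\bar x$. It cannot be arbitrary, because the solutions $u\pm se$ are $2s$ apart, so we take the nearest one. Second, [2] prints $\lambda_2-\lambda_1$ in place of $g$. The two agree for $k=1$, and for $k>1$ the printed condition admits no perturbation. Hence (4) covers every case of the printed hypothesis. It also forces $s>0$.

**Theorem 4.1.** *If $s>0$, then for every $a>0$,*

$$
\|\bar x^*-\bar x\|\le\frac{\rho}{s}\cdot\frac{ra}{a+gs}. \tag{5}
$$

*In particular, (4) implies $\|\bar x^*-\bar x\|\le(\rho/s)\,\varepsilon$, which is at most $\varepsilon$ when $\rho\le s$.*

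*Proof.* By (1), $\|v\|\le\rho$. Then (2) gives $c\ge s$, so $t\le a/s$. Since $u_i-v_i=tu_i/(d_i+t)$ and $d_i\ge g$,

$$
\|u-v\|\le\frac{t\rho}{g+t}\le\frac{a\rho}{a+gs}. \tag{6}
$$

By (2) and the triangle inequality,

$$
0\le c-s=\frac{\rho+\|v\|}{c+s}\,\bigl(\rho-\|v\|\bigr)\le\frac\rho s\,\|u-v\|. \tag{7}
$$

Inserting (7) in (3) gives $\|\bar x^*-\bar x\|\le(r/s)\|u-v\|$, and (6) yields (5).

Finally, (4) implies $a(1-\delta)\le gs\delta$. Therefore

$$
\frac{a}{a+gs}\le\delta=2\left|\sin\frac{\varepsilon}{2r}\right|\le\frac{\varepsilon}{r}. \qquad\square
$$

Estimate (6) is essentially inequalities (21) and (23) of [2], obtained here without the auxiliary programs. Estimate (7) replaces inequality (22) of [2], which is where the error lies. There an upper bound for $\bar x^T\bar x^*$ is inserted into the decreasing function $\arccos$ without reversing the inequality. In effect, the term $(c-s)^2$ in (3) is lost.

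## 5. Optimal perturbation size

We now find the largest $a$ that guarantees accuracy $\varepsilon$ in terms of the quantities used in (4). The case $s=0$ is included. If $\rho=0$, then $\bar x^*=\bar x$, so let

$$
\rho=r\sin\varphi,\qquad s=r\cos\varphi,\qquad 0<\varphi\le\pi/2 .
$$

**Theorem 5.1.** *For every $a>0$ one has $\|\bar x^*-\bar x\|\le2r\sin(\varphi/2)$. For a smaller tolerance $\varepsilon=2r\sin(\theta/2)$, with $0<\theta<\varphi$, one has $\|\bar x^*-\bar x\|\le\varepsilon$ provided that*

$$
a\le a_\varepsilon:=gr\cot(\varphi-\theta)\,\bigl(\sin\varphi-\sin(\varphi-\theta)\bigr). \tag{8}
$$

*If $Qf=\lambda_{k+1}f$, and in particular if $n=2$, then (8) is also necessary.*

*Proof.* By (1) and (2), $u^Tv\ge\|v\|^2=r^2-c^2$ and $s\le c\le r$. Hence

$$
\bar x^T\bar x^*-rs\ge(r-c)(r+c-s)\ge0 .
$$

So $\|\bar x^*-\bar x\|^2\le2r^2-2rs=4r^2\sin^2(\varphi/2)$, which is the first claim.

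Put $c_0=r\cos(\varphi-\theta)$, $\rho_0=r\sin(\varphi-\theta)$ and $t_0=g(\rho-\rho_0)/\rho_0$. Then

$$
a_\varepsilon=t_0c_0,\qquad \rho_0=\frac{g\rho}{g+t_0},\qquad \varepsilon^2=(c_0-s)^2+(\rho-\rho_0)^2 .
$$

1) *Sufficiency.* Let $a\le a_\varepsilon$. If $c>c_0$, then $t<t_0$ and $\|v\|\ge g\rho/(g+t)>\rho_0$, which contradicts (2). Thus $s\le c\le c_0$.

By (1), $u_i^2-v_i^2=(1+2d_i/t)(u_i-v_i)^2$. Summing over $i>k$, and using (2) and $t=a/c$, we get

$$
\|u-v\|^2\le\frac{c^2-s^2}{1+2g/t}=\frac{c-s^2/c}{1/c+2g/a}.
$$

For $c\ge s$, the last expression is nondecreasing in both $c$ and $a$. Its value at $(c_0,a_\varepsilon)$ is

$$
\frac{\rho^2-\rho_0^2}{1+2g/t_0}=(\rho-\rho_0)^2 .
$$

Now (3) gives $\|\bar x^*-\bar x\|\le\varepsilon$.

2) *Necessity.* Let $Qf=\lambda_{k+1}f$, so that $v=gu/(g+t)$, and let $a>a_\varepsilon$. If $c\le c_0$, then $t>t_0$ and $\|v\|<\rho_0$, which contradicts (2). Hence $c>c_0$, and (2) gives $\|v\|<\rho_0$. By (3), $\|\bar x^*-\bar x\|>\varepsilon$. $\square$

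Theorem 5.1 shows that the factor in Theorem 4.1 is optimal. Fix any $g,\rho,s>0$ and a two-dimensional problem with these parameters. As $\varepsilon\to0$, the largest $a$ allowed by (4) is asymptotic to $gs\varepsilon/r$, whereas for fixed $K>0$,

$$
a_{K\varepsilon}\sim K\,\frac s\rho\cdot\frac{gs\varepsilon}{r}.
$$

So (4) does not imply $\|\bar x^*-\bar x\|\le K\varepsilon$ for any $K<\rho/s$. Consequently, *the assertion of [2] holds for all $\varepsilon$ and all problems with given $g,\rho,s>0$ if and only if $\rho\le s$*. Since $\rho/s$ is unbounded, no absolute constant repairs it.

When $s=0$, condition (4) admits no perturbation, while $a_\varepsilon=gr\tan\theta\,(1-\cos\theta)\ge g\varepsilon^3/(2r^2)$. In this case Theorem 5.1 gives

$$
\|\bar x^*-\bar x\|\le(2r^2a/g)^{1/3}.
$$

The exponent $1/3$ and its tightness were obtained for least squares problems in [8, Proposition 4.1 and Example 4.3].

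## 6. Small-size examples

**Example 1.** Take

$$
Q=\begin{pmatrix}-1&0\\0&4\end{pmatrix},\qquad f=\begin{pmatrix}0\\120\end{pmatrix},\qquad r=25,\qquad ae=\begin{pmatrix}15\\0\end{pmatrix},\qquad \varepsilon=8 .
$$

Here $k=1$, $g=5$, $\rho=24$ and $s=7$. Theorem 2.1 with $\sigma=1$ shows that the boundary solutions of $(\mathcal P)$ are $(\pm7,24)$. With $\sigma=2$ it shows that $\bar x^*=(15,20)$.

Since $\delta=2\sin(0.16)$ lies in $(0.3,1)$,

$$
\frac{gs}{1/\delta-1}>35\cdot\frac{0.3}{0.7}=15=a,
$$

so (4) holds. But the distances from $\bar x^*$ to the two solutions are $\sqrt{80}$ and $\sqrt{500}$, and both exceed $8$. This disproves [2, Theorem 4.1] for either choice of $\bar x$.

**Example 2.** The failure also occurs in the first example of [2], where $Q=\operatorname{diag}(-1,1)$, $f=(0,-1.8)$, $r=1$ and $ae=(0.01,0)$. Here $g=2$, $\rho=0.9$ and $s=\sqrt{0.19}$, and (4) holds with $\varepsilon=0.012$. The perturbed solution reported in [2] is $(0.456,-0.89)$, at distance about $0.022$ from $\bar x=(s,-0.9)$. The bound (5) is about $0.0234$.

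## 7. Concluding remarks

The effect of the perturbation is governed by the two relations (1) and (2). The first controls the motion orthogonal to the lowest eigenspace, and the second converts this into control of the motion within it. Together they prove the theorem of Chen and Gao with the necessary factor $\rho/s$. To guarantee accuracy $\varepsilon$, condition (4) should be replaced by (8), which cannot be relaxed using only $g$, $r$ and $\rho$.
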